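# Resolution Limit for the Polarization Splitting of Mode-Dependent Loss in Strongly Mixed Multimode Fibers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random matrix description of a strongly mixed fiber with $N$ spatial modes assigns the same loss to both polarizations of each mode. We ask whether this degeneracy can be tested when $d$ of the $2N$ input modes are uncontrolled. For large $N$ and an analytic loss profile with nonvanishing slope, we construct a fiber in which a whole interval of doublets is split by a fixed fraction of the level spacing. Its filtered transmission matrix is within total variation distance $KN^{O(1)}\lambda^d$ of that of the degenerate fiber. Here $K$ is the number of segments, and $\lambda\in[1/2,1)$ is given explicitly by the phase of the Green's function. The interval must stay $J\ge\ln^5N$ levels away from the spectral edges, and $d\le J^{1/4}$. For one segment, the base $\lambda$ is optimal among splittings that move each level by at most a third of the spacing. In this class, and for one segment, the number of uncontrolled modes needed to hide a splitting of all but the outermost $N^{1/3}$ doublets at each edge is of exact order $\ln^3N$.

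---

Random matrix theory describes transport through a complex medium in terms of a few microscopic parameters [1]. Experiments usually reach only part of the transmission matrix, and this filtering changes the eigenvalue statistics [2]. How much of the microscopic information survives is therefore a basic question for any such description.

For multimode fibers (MMFs) with mode-dependent loss, Chiarawongse *et al.* [3] applied free probability and filtered random matrices to the concatenated model of Ref. [4]. They obtained the eigenvalue densities of blocks of the transmission matrix, assuming that the two polarizations of a spatial mode are attenuated equally. A limiting density cannot test this assumption on the scale of the level spacing. One might hope to do so by using the full joint statistics and by controlling nearly every mode. Indeed, with complete control, a single measurement of one segment gives every loss level exactly.

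Related work does not settle this question. Free deconvolution and decompression estimate macroscopic spectral densities [5,6], and recent lower bounds for spectrum estimation concern other types of measurement [7]. On the microscopic scale, the local statistics of random corners are universal [8]. Adding a polylogarithmic number of Gaussian rows and columns to a Wigner matrix produces sine-kernel statistics, with an error bound polynomial in that number [9], and coupled corner processes forget their initial data [10]. Repeated differentiation similarly evens out the zeros of a function [11]. To our knowledge, the distance between the *entire* laws generated by two microscopically different spectra has not been determined.

Here we find the exact exponential rate at which incomplete control erases a splitting of the loss doublets. We construct a fiber that hides the splitting from every test, and we prove that for one segment its rate cannot be improved. The information disappears when only of order $\ln^3N$ modes are missing, long before the filter has any effect on the limiting density.

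As in Ref. [3], the transmission matrix of $K$ segments is
$$
t^{(K)}=v_K\Lambda\cdots v_1\Lambda v_0, \tag{1}
$$
where the $v_k$ are independent Haar unitary matrices of size $n=2N$ and $\Lambda$ is diagonal. Fix a real analytic profile $\tau:[0,1]\to(0,1]$ with $\tau'<0$, and write $\tau_u=\tau(u/N)$. In the *degenerate* fiber, $\Lambda^\dagger\Lambda$ has the eigenvalues $\tau_1,\dots,\tau_N$, each twice. The model of Ref. [3] is $\tau(\nu)=e^{-s\nu}$.

We call a fiber *admissible* if the eigenvalues of its $\Lambda^\dagger\Lambda$ are $\tau_{u_j^-},\tau_{u_j^+}$, with $|u_j^\pm-j|\le1/3$. Its doublet $j$ is *split* if $u_j^+-u_j^-\ge1/4$.

The experiment records the whole matrix $t^{(K)}P_{\rm in}$ without noise, where $P_{\rm in}$ selects $m=n-d$ input modes. Let $\delta^{(K)}_d$ be the total variation distance between the laws of this matrix for the degenerate fiber and for a given admissible fiber. The best test between the two has error probabilities that sum to $1-\delta_d^{(K)}$. Increasing $d$ or filtering the output cannot increase the distance.

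The answer involves the single-segment Green's function $G(z)=\int_0^1d\nu/(z-\tau(\nu))$. At $x=\tau(\nu)$, define a real number $L$ and the *visibility* $\lambda(x)$ by
$$
|\tau'(\nu)|\,G(x+i0)=L-i\pi,\qquad
\lambda(x)=\max\left\{\frac{|L|}{|L+i\pi|},\ \frac{|L+i\pi|}{|L+2i\pi|}\right\}. \tag{2}
$$
For the profile of Ref. [3], $L=\ln[(e^sx-1)/(1-x)]$.

**Theorem 1.** *Fix the profile and $\epsilon>0$. There are constants $C$ and $C_\epsilon$, depending on the profile, such that the following holds for large $N$. Let $J\ge\ln^5N$ and $1\le d\le J^{1/4}$. Let $I\subset[J,N-J]$ be a nonempty interval of integers, and put $\lambda_I=\max_{j\in I}\lambda(\tau_j)$.*

*(a) There is an admissible fiber that splits every doublet in $I$ and satisfies, for all $K$,*
$$
\delta_d^{(K)}\le K N^{C}\lambda_I^{\,d}. \tag{3}
$$

*(b) Every admissible fiber that splits every doublet in $I$ satisfies*
$$
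\delta_d^{(1)}\ge N^{-C_\epsilon}\lambda_I^{(1+\epsilon)d}. \tag{4}
$$

For one segment and $\ln N\ll d\le J^{1/4}$, the $d$-th root of the smallest attainable distance is therefore $\lambda_I+o(1)$. Where ${\rm Re}\,G=0$, the rate is a factor of two per missing mode. The visibility has a kink at $|L|=\pi/\sqrt2$, where it equals $1/\sqrt3$. It approaches one only logarithmically at the spectral edges, which produces the following threshold.

**Theorem 2.** *Let $I=[J,N-J]\cap\mathbb Z$ with $\ln^{13}N\le J\le N^{1/3}$, and consider admissible fibers that split every doublet in $I$.*

*(a) If $d\le c\ln^3N$ with a fixed $c<4/(27\pi^2)$, then $\delta^{(1)}_d\to1$ uniformly over these fibers.*

*(b) There is a constant $C'$, depending on the profile, such that for large $N$ one of these fibers has $\delta_d^{(K)}\le K/N$ for all $d\ge C'\ln^3N$ and all $K$.*

The measurement of $t_{\rm HH}$ and $t_{\rm VH}$ in Ref. [3] corresponds to $d=N$. Apply Eq. (3) with $J=N^{0.9}$ and $d=\lfloor J^{1/4}\rfloor$, and use monotonicity in $d$. For large $N$, all but a vanishing fraction of the doublets can then be split in such a way that $R$ independent realizations of this measurement give a distance of at most $RK\exp(-N^{1/5})$.

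A heuristic argument explains the two entries of Eq. (2). Let $\chi$ be the characteristic polynomial of $\Lambda^\dagger\Lambda$, and let $X$ be the measured $m\times m$ transmittance matrix. In a local coordinate $\zeta$, the degenerate fiber has $\chi\propto e^{L\zeta}(1-\cos\pi\zeta)$, and an even splitting removes the non-oscillating term. The mean of $\det(z-X)$ is proportional to $\chi^{(d)}$ [12]. Differentiation multiplies the removed term by $L^d$ and the oscillating background by $|L+i\pi|^d$, which gives the first entry. The mean of $1/\det(z-X)$ is a $d$-fold integral of $1/\chi$. There the two fibers first differ at the second harmonic, which gives the second entry.

The main difficulty is to show that no other statistic does better, and this takes two steps. The first bounds the distance between two eigenvalue laws by a weighted difference of their non-Hermitian correlation kernels, losing only a power of $N$. The second constructs a splitting that is switched on analytically, so that the change in $\chi$ decays exponentially away from the split levels. Complete proofs are in the Supplement.

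*Conclusions –* For strongly mixed MMFs with a regular loss profile, the Green's function that gives the eigenvalue density also limits the resolution of individual loss doublets. No refinement of the statistical theory can beat this limit, and for one segment the characteristic polynomial or its inverse attains the exponent. Our results are asymptotic and the powers of $N$ are not optimized, so they give no numerical bound for the 52-mode fiber of Ref. [3]. We have not matched the two constants in Theorem 2 or proved optimality for $K>1$.

---

# Supplemental Materials

Throughout, $N$ is large. Constants $c,C>0$ depend only on the profile and, where it appears, on a fixed even integer $k$. We write $A\lesssim B$ for $A\le N^CB$, and $A\approx B$ when both $A\lesssim B$ and $B\lesssim A$ hold.

We may assume $d\ge C_1\ln N$ with $C_1$ large. For smaller $d$, Eq. (3) is trivial because $\lambda\ge1/2$, and Eq. (4) follows by monotonicity in $d$.

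Sections I and II apply to every admissible fiber. From Section III on, plain symbols refer to the degenerate fiber and tildes to the split one.

## I. Reduction to one segment and exact formulas

Let $X$ be the $m\times m$ corner of $v_0^\dagger\Lambda^\dagger\Lambda v_0$. Denote its eigenvalues by $x_1,\dots,x_m$, and put $D(z)=\det(z-X)$. The matrix $t^{(1)}P_{\rm in}$ is an independent uniform isometry times $X^{1/2}$, and the law of $X$ is unitarily invariant. Hence $\delta:=\delta_d^{(1)}$ equals the distance between the two eigenvalue laws.

In law, $t^{(K)}$ is a product of $K$ independent matrices $v\Lambda v'$, each invariant under left and right unitary multiplication. Such a law is determined by its singular values, so it is invariant under taking adjoints. Applied to a product, this shows that two independent factors commute in law (Gelfand's trick). Replace the factors one at a time, moving the replaced factor to the input end. The triangle inequality gives
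$$
\delta^{(K)}_d\le K\delta. \tag{S1}
$$

Let $\sigma_1\le\dots\le\sigma_n$ be the zeros of $\chi(z)=\det(z-\Lambda^\dagger\Lambda)$, and let $\Delta$ denote the Vandermonde determinant. We use Olshanski's formula [13, Theorem 3.3]. For distinct $\sigma_i$, the joint density of the $x_j$ is
$$
c_{n,m}\,\Delta(x)\det[B_i(x_j)]_{i,j=1}^m\Big/\prod_{l-i>d}(\sigma_l-\sigma_i),
$$
where $B_i(x)$ is the divided difference of $\sigma\mapsto(\sigma-x)_+^{d-1}$ at $\sigma_i,\dots,\sigma_{i+d}$. The formula extends to double zeros by continuity.

For a polynomial $g$ of degree less than $m$, put
$$
S_g(x)=\sum_{\sigma>x}\mathop{\rm Res}_{z=\sigma}\frac{(z-x)^{d-1}g(z)}{\chi(z)},\qquad
\mathcal C_g(w)=\int_w^\infty\frac{(z-w)^{d-1}g(z)}{\chi(z)}\,dz .
$$
The path stays in the half-plane of $w$, and the integrand is $O(z^{-2})$. Each $B_i$ is an $S_g$, so the $B_i$ span the $m$-dimensional space $\Psi=\{S_g\}$. The residue theorem and Taylor's formula give, for polynomials $f$,
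$$
S_g(x)=-\frac1\pi{\rm Im}\,\mathcal C_g(x+i0),\qquad
\int S_gf^{(d)}dx=(d-1)!\sum{\rm Res}\,\frac{fg}{\chi}. \tag{S2}
$$
Since $\mathcal C_g$ is continuous up to the real axis and vanishes at infinity, $\mathcal C_g(w)=\int S_g(x)\,dx/(w-x)$.

By Andréief's identity and normalization, $\Psi$ has a basis $\psi_0,\dots,\psi_{m-1}$ dual to the monomials $1,\dots,x^{m-1}$. The symmetric joint density is then
$$
\mathcal P(x)=\Delta(x)\det[\psi_l(x_j)]/m!\,.
$$
The kernel $\mathcal K(x,y)=\sum_l\psi_l(x)y^l$ is a form of Metcalfe's kernel [8]:
$$
\mathcal K(x,y)=S_{g_y}(x),\qquad g_y(z)=\frac1{(d-1)!}\,\partial_y^d\,\frac{\chi(z)-\chi(y)}{z-y}. \tag{S3}
$$
Indeed, Eq. (S2) gives $\int S_{g_y}f^{(d)}=f^{(d)}(y)$ whenever $\deg f<n$, and this property characterizes $\mathcal K(\cdot,y)$ within $\Psi$.

We also need two averages of a standard type (see Ref. [14] and the references there). With $1\le a\le k$ and $0\le b<k$, and for any $k\le m$ in these two identities,
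$$
\mathbb E\prod_aD(z_a)=\frac{1}{\Delta(z)}\det\left[\frac{(m+b)!}{(n+b)!}\,(z^b\chi)^{(d)}(z_a)\right], \tag{S4}
$$
$$
\mathbb E\prod_a\frac1{D(z_a)}=\frac{\pm1}{\Delta(z)}\det\left[\frac{(n-1-b)!}{(d-1)!\,(m-1-b)!}\,\mathcal C_{z^b}(z_a)\right]. \tag{S5}
$$
The sign is $+$ for $k=1$.

For Eq. (S4), absorb the product into $\Delta(x,z)$ and integrate. The displayed polynomials are monic of degree $m+b$, and they are orthogonal to $\Psi$ by Eq. (S2).

For Eq. (S5), write $\Delta(x)\Delta(z)/\prod_aD(z_a)$, up to sign, as the determinant with columns $1,x_j,\dots,x_j^{m-k-1}$ and $(z_a-x_j)^{-1}$. Andréief's identity leaves the determinant of the Cauchy transforms of $\psi_{m-k},\dots,\psi_{m-1}$. By Eq. (S2), the displayed multiple of $S_{z^b}$ equals $\psi_{m-1-b}$ plus a combination of the $\psi_l$ with larger index. This change of basis is unitriangular, which proves the formula.

## II. Size of the characteristic polynomials

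*Local form.* Put $\eta=1/N$ and
$$
\chi^*(z)=\big|\chi\big({\rm Re}\,z+i\max(|{\rm Im}\,z|,\eta)\big)\big| .
$$
For $l\ge3$, the $l$-th nearest zero to any point is at distance at least $cl/N$. If $\sigma,\sigma'$ are the two zeros nearest to $z$, it follows that
$$
c\min(1,N|z-\sigma|)\min(1,N|z-\sigma'|)\le|\chi(z)|/\chi^*(z)\le1. \tag{S6}
$$

For ${\rm Im}\,z\ge\eta$, comparing a Riemann sum with its integral gives
$$
\chi'/\chi=nG(z)+O\Big(N^{-1}\sum_j|z-\tau_j|^{-2}\Big)=nG(z)+O(1/{\rm Im}\,z). \tag{S7}
$$
The right side is $O(N\ln N)$, so a displacement of size $O(\eta)$ changes $\chi^*$ by a factor $N^{O(1)}$. Integrating down from height one also shows that $\chi^*\approx\tilde\chi^*$ for any two admissible fibers.

Near the spectrum, $G(z)$ equals $\rho(z)\ln\frac{z-\tau(1)}{z-\tau(0)}$ plus an analytic function, where $\rho$ is the analytic density $1/|\tau'|$. Let $x=\tau_u$ with $J/2\le u\le N-J/2$. Then
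$$
|L|\le\ln N+O(1),\qquad dL/du=O(1/J),\qquad L=\ln(N/u)+O(1)\ \text{ if }u\le N/2,
$$
and $G'=O(N/J)$ within distance $O(d^2/N)$ of $x$. Set
$$
\ell=|\tau'(u/N)|/n,\qquad H_p=|L+i\pi p| .
$$
Integrate Eq. (S7) along a path that goes up to height $2d^2\ell$, across, and down. The accumulated error is $O(\ln d+d^4/J)$, so
$$
\chi^*(x+\ell\zeta)=d^{O(1)}\chi^*(x)\,e^{L\,{\rm Re}\,\zeta+\pi|{\rm Im}\,\zeta|},\qquad|\zeta|\le2d^2. \tag{S8}
$$

*A global weight.* All eigenvalues lie in the interior of $U=[\tau_{N+1},\tau_0]$. For real $x$ within $O(\eta)$ of $U$, define
$$
M(r)=\max_{|z-x|\le r}|\chi(z)|,\qquad F(r)=\frac{r^d}{M(r)},\qquad W(x)=\sup_{r\ge\eta}F(r).
$$
For $r\ge\eta$, we have $M(r)\approx\max\{\chi^*(z):|z-x|\le r+O(\eta)\}$. Thus $W$ changes by a factor $N^{O(1)}$ when $x$ moves by $O(\eta)$ or the fiber is changed. For the same reason, $F(2\eta)\lesssim2^{-d}F(4\eta)\le2^{-d}W$.

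Choose $r_1=C_0d/N$, with $C_0$ so large that $r_1\ge\ell d$ everywhere and at least $6d$ zeros lie within $r_1/4$ of $x$. Take a maximizer of $|\chi|$ on the upper half-circle of radius $r_1/4$, and move it up by $3r_1/4$. Every factor of $|\chi|$ increases, and $6d$ of them increase by a factor of at least $3/2$. Hence $F(r_1)\le2^{-d}F(r_1/4)$. By Hadamard's three-circle theorem, $\ln F$ is concave in $\ln r$, so
$$
F(r)\le2^{-d}(r_1/r)^{d/2}\,W(x),\qquad r\ge r_1. \tag{S9}
$$
The supremum defining $W$ is therefore attained in $[\eta,r_1]$, and $W$ is continuous. Where Eq. (S8) applies, it gives
$$
d!/W(x+\ell\xi)\approx\chi^*(x)\,e^{L\xi}(H_1/\ell)^d,\qquad\xi\in[-d^2,d^2]. \tag{S10}
$$

*A global contour.* On the half-circle $z=x+re^{i\theta}$, $0\le\theta\le\pi$,
$$
2\ln|\chi(z)|=\sum_i\ln\big[r^2+(\sigma_i-x)^2-2r(\sigma_i-x)\cos\theta\big]
$$
is strictly concave in $\cos\theta$. Its maximizer $w_r$ is therefore unique and continuous in $r$. The maximizer lies on the algebraic curve ${\rm Im}[(z-x)\chi'\bar\chi]=0$, of degree at most $2n$. By Crofton's formula, the length it traces up to radius $r$ is $O(nr)$.

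Let $\Gamma_x$ run straight from $x$ to $x+i\eta$, then straight to $w_\eta+i\eta$, and then along $w_r+i\eta$. We call the first two segments its *head* and the part $r\ge r_1$ its *tail*.

By Eq. (S6), the function $|z-x|^{d-1}/|\chi(z)|$ is $\lesssim F(2\eta)$ on the head. It is $\lesssim F(r+\eta)$ at $w_r+i\eta$, because $|\chi|$ increases upwards. With Eq. (S9), for fixed $b\ge0$,
$$
\int_{\Gamma_x}\frac{|z-x|^{d-1}|z|^b}{|\chi(z)|}\,|dz|\lesssim W(x),
\quad\text{and the head and tail contribute }\lesssim2^{-d}W(x). \tag{S11}
$$
The same bounds hold on the same contour for any other admissible fiber.

**Lemma 1.** *Put $V=\binom ndW$. For $x\in U$ and fixed even $k$, the $L^k$ norms over the ensemble satisfy*
$$
\|D(x+i\eta)\|_k\lesssim1/V(x),\qquad\|1/D(x+i\eta)\|_k\lesssim V(x).
$$
*Moreover, $\mathbb E\sum_j[D'(x_j)V(x_j)]^{-2}\lesssim1$.*

*Proof.* Within distance $O(\eta)$ of $x$, Cauchy's estimate shows that the entries in Eq. (S4) are $\lesssim1/V(x)$. The entries in Eq. (S5) are $\lesssim V(x)$. This follows from Eq. (S11) on a contour translated upwards, and from conjugation.

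Put $z_a$ on a circle of radius $a\eta/(2k)$. Center half of the circles at $x+i\eta$ and half at $x-i\eta$. Then $|\Delta(z)|\gtrsim1$, and the maximum principle in each variable gives the first two bounds.

For $0<\varepsilon\le\eta$, Eq. (S5) with $z_{1,2}=x\pm i\varepsilon$ gives $\varepsilon\,\mathbb E|D(x+i\varepsilon)|^{-2}\lesssim V(x)^2$. Divide by $V(x)^2$, integrate over $U$, and let $\varepsilon\to0$. Each zero $x_j$ contributes $\pi[D'(x_j)V(x_j)]^{-2}$, so Fatou's lemma gives the last bound. ∎

*A refined Cauchy estimate.* The next lemma is used in both parts of Theorem 1.

**Lemma 2.** *Let $|L|\le\ln N+O(1)$ and $h\ge0$. Suppose that $f$ is analytic on $|\zeta|\le d$ and satisfies $|f|\le\exp[L\,{\rm Re}\,\zeta+\pi(|{\rm Im}\,\zeta|-h)_+]$ there. Then*
$$
|f^{(d)}(0)|\lesssim1+\max_{0\le p\le1}H_p^{\,d}e^{-\pi ph}.
$$
*If $h\ge1$ and the hypotheses hold only on the part $|{\rm Im}\,\zeta|\le h$ of the disc, the same bound holds with the maximum over all $p\ge0$.*

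*Proof.* Apply Cauchy's formula to the intersection of the disc with
$$
\{L\,{\rm Re}\,\zeta\le d,\ |{\rm Im}\,\zeta|\le h\}\ \cup\ \{L\,{\rm Re}\,\zeta+\pi|{\rm Im}\,\zeta|\le d\}.
$$
For the second statement, omit the second set. The boundary has length $O(d)$ and lies at distance at least one from $0$.

On its circular part, $|f||\zeta|^{-d}\le(e/d)^d$. At every other boundary point there is an allowed $p$ with
$$
L\,{\rm Re}\,\zeta+\pi p|{\rm Im}\,\zeta|=d,\qquad|f(\zeta)|\le e^{d-\pi ph}.
$$
Here $p=0$ if $|{\rm Im}\,\zeta|<h$ and $p=1$ if $|{\rm Im}\,\zeta|>h$, while on the horizontal pieces the equation determines $p$. The equation implies $|\zeta|\ge d/H_p$. Since $d!\,(e/d)^d\lesssim1$, the claim follows. ∎

## III. Comparison of two eigenvalue distributions

**Lemma 3.** *Let $A=\tilde{\mathcal K}-\mathcal K$. If $|A(x,y)|\le\varepsilon W(x)/W(y)$ on $U\times U$, then $\delta\lesssim\varepsilon$.*

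*Proof.* Fix a configuration with $\mathcal P(x)>0$. Let $\Phi_j\in\Psi$ equal one at $x_j$ and zero at the other $x_i$. Duality and interpolation give
$$
\tilde\psi_l=\psi_l+\int A(\cdot,y)\psi_l(y)\,dy,\qquad\psi_l=\sum_j\psi_l(x_j)\Phi_j .
$$
Consequently
$$
\tilde{\mathcal P}/\mathcal P=\det(1+\mathsf B),\qquad\mathsf B_{ij}=\int A(x_i,y)\Phi_j(y)\,dy .
$$
Put $Z=\sum_jW(x_j)\int_U|\Phi_j|/W$. After conjugation by ${\rm diag}\,W(x_i)$, the absolute row sums of $\mathsf B$ are at most $\varepsilon Z$. Its eigenvalues therefore have modulus at most $\varepsilon Z$. Since $\tilde{\mathcal P}\ge0$, we obtain $\tilde{\mathcal P}/\mathcal P\ge1-m\varepsilon Z$, and hence
$$
\delta=\mathbb E(1-\tilde{\mathcal P}/\mathcal P)_+\le m\varepsilon\,\mathbb EZ .
$$

Let $x^{j\to y}$ be the configuration with $x_j$ replaced by $y$. Cramer's rule gives
$$
\mathcal P(x)|\Phi_j(y)|=\mathcal P(x^{j\to y})\prod_{i\ne j}\left|\frac{x_j-x_i}{y-x_i}\right| .
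$$
Exchanging the integration variables $x_j$ and $y$, we find
$$
\mathbb EZ\le\mathbb E\sum_j\int_U\frac{|D(y)|\,V(y)}{|y-x_j|\,|D'(x_j)|\,V(x_j)}\,dy .
$$
Finally, $|D(y)/(y-x_j)|\le N|D(y+i\eta)|$. The Cauchy–Schwarz inequality and Lemma 1 give $\mathbb EZ\lesssim1$. ∎

## IV. Construction of the hidden splitting

*The fiber.* Define
$$
\phi(u)=\frac1{d\sqrt\pi}\int_{\min I-d}^{\max I+d}e^{-(u-u')^2/d^2}du',\qquad u_j^\pm=j\pm\tfrac14\phi(u_j^\pm). \tag{S12}
$$
On the real axis $0<\phi<1$ and $|\phi'|\le1/d$, so the $u_j^\pm$ are uniquely defined and the fiber is admissible. On $I$ we have $\phi\ge{\rm erf}(1)>0.8$, so every doublet in $I$ is split.

Consider
$$
f(u)=\frac{\sin\pi(u-\phi/4)\,\sin\pi(u+\phi/4)}{\sin^2\pi u}=1-\frac{\sin^2(\pi\phi/4)}{\sin^2\pi u}
$$
in the box $\frac12<{\rm Re}\,u<N+\frac12$, $|{\rm Im}\,u|<d$. The map $z=\tau_u$ is conformal near this box, and we identify the box with its image.

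For $|{\rm Im}\,u|\le d+1$ we have $|\phi(u)|\le C\phi({\rm Re}\,u)$. This is at most $Ce^{-(d-1)^2}$ if ${\rm dist}({\rm Re}\,u,I)\ge d^2$. Hence $f=1+O(e^{-2\pi d})$ within $u$-distance $1/4$ of the boundary. The function $f$ has $N$ double poles in the box. By the argument principle, its only zeros there are the $2N$ points $u_j^\pm$.

Let $\Omega(z)$ be the Cauchy integral of $\ln f$ over the boundary, taken in the $z$-plane. Moving the contour a distance $c/N$ away from $z$ shows that $\Omega=O(Ne^{-2\pi d})$ everywhere. By the Plemelj jump relation, $fe^{-\Omega}$ inside the box and $e^{-\Omega}$ outside form one rational function. Its zeros, poles and value at infinity identify it as $\tilde\chi/\chi$. Thus
$$
\tilde\chi/\chi=(1+O(e^{-d}))\,f\ \text{ inside the box},\qquad\tilde\chi/\chi=1+O(e^{-d})\ \text{ outside}. \tag{S13}
$$

Call $x=\tau_u\in U$ *near* if ${\rm dist}(u,I)\le2d^2$, and *far* otherwise. For $|z-x|\le2r_1$, put
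$$
h(z)=\min(|{\rm Im}\,z|/\ell,\ d/\pi)\ \text{ if $x$ is near},\qquad h(z)=d/\pi\ \text{ if $x$ is far}.
$$
The double zeros of $\chi$ cancel those of $\sin^2\pi u$. So, at $z=\tau_u$ in the box, $|\chi(z)/\sin^2\pi u|\lesssim\chi^*(z)e^{-2\pi|{\rm Im}\,u|}$. In the near case, $2|{\rm Im}\,u|=|{\rm Im}\,z|/\ell+O(1)$. In the far case, ${\rm dist}({\rm Re}\,u,I)\ge d^2$. In both cases Eq. (S13) gives
$$
|\tilde\chi(z)-\chi(z)|\lesssim\chi^*(z)\,e^{-\pi h(z)}. \tag{S14}
$$

*The kernel difference.* In the rest of this section, $\lambda$ is the maximum of $\lambda(x)$ over near points. Since $\lambda=\lambda_I+O(d^2/J)$, we have $\lambda^d\le C\lambda_I^d$. Equations (S2) and (S3) give
$$
A(x,y)=-\frac{{\rm Im}\int_x^\infty(z-x)^{d-1}R_z^{(d)}(y)\,dz}{\pi(d-1)!},\qquad
R_z(w)=\frac1{z-w}\left[\frac{\chi(w)}{\chi(z)}-\frac{\tilde\chi(w)}{\tilde\chi(z)}\right]. \tag{S15}
$$
The function $R_z$ is a polynomial in $w$. In the bounds below, the division by $z-w$ costs only a power of $N$: for $|w-z|<\eta$, use the maximum principle on the circle $|w-z|=\eta$.

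*Choice of the path.* For far $x$, integrate over $\Gamma_x$. For near $x$, write $z=x+\ell\zeta$ and put $\zeta_q=d/(L-i\pi q)$.

- If $|L|>\pi$, follow the ray from $0$ through $\zeta_1$.
- If $|L|\le\pi$, go straight from $0$ to $\zeta_2$, follow $\zeta_q$ from $q=2$ to $q=1$, and continue outwards on the ray through $\zeta_1$.

Stop at $|z-x|=r_1$, where $|\chi|\approx M(r_1)$ by Eq. (S8). Then step up by $i\eta$, follow the equally shifted circular arc to $w_{r_1}+i\eta$, and join the tail of $\Gamma_x$. Concavity in $\cos\theta$ gives $|\chi|\gtrsim M(r_1)$ on this connection, so we count it as part of the tail.

Before the connection, ${\rm Im}\,\zeta\ge\pi|\zeta|/H_1$. By Eq. (S6), the part $|z-x|\le\eta$ obeys the bound for the head in Eq. (S11), and we call it the head of this path.

Cauchy's estimate always gives
$$
|R_z^{(d)}(y)|\lesssim\frac{d!}{W(y)}\left(\frac1{|\chi(z)|}+\frac1{|\tilde\chi(z)|}\right).
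$$
Heads and tails therefore contribute $\lesssim2^{-d}W(x)/W(y)$ to $A$, which is sufficient because $\lambda\ge1/2$. On the remaining middle part of each path, $|\chi|\approx|\tilde\chi|\approx\chi^*$.

*The derivative in $y$.* For $z$ on the middle part and $|w-y|\le r_1$, Eq. (S14) gives
$$
|R_z(w)|\lesssim\frac{\chi^*(w)}{\chi^*(z)}\left(e^{-\pi h(z)}+e^{-\pi h(w)}\right),
$$
where $h(w)$ is defined relative to $y$. Put $\kappa(p)^2=\lambda^2+(1-\lambda^2)p^2$. We claim that
$$
|R_z^{(d)}(y)|\lesssim\frac{d!}{W(y)\chi^*(z)}\max_{0\le p\le1}\kappa(p)^de^{-\pi ph(z)}. \tag{S16}
$$
For far $y$, the ordinary Cauchy estimate gives the term $p=1$. For near $y$, Eq. (S8) verifies the hypothesis of Lemma 2 with $h=h(z)$, up to the factor $N^C\chi^*(y)/\chi^*(z)$. The claim then follows from Eq. (S10), because at $y$ we have $H_p/H_1\le\kappa(p)$ and $1/H_1\le1/\pi<\kappa(0)$.

*The integral in $z$.* We next show that, on the middle part and for $0\le p\le1$,
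$$
\frac{|z-x|^d}{\chi^*(z)}\,e^{-\pi ph(z)}\lesssim W(x)\,\mu(p)^d, \tag{S17}
$$
where $\mu(p)^{-2}=1+a_1p+a_2p^2$, with $a_1,a_2\ge0$ and $\mu(1)\le\lambda$.

First let $x$ be near, and replace $h(z)$ by ${\rm Im}\,\zeta$. By Eqs. (S8) and (S10), the left side of Eq. (S17) is then $\approx W(x)e^{d\,T(\zeta)}$, where
$$
T(\zeta)=1+\ln\frac{H_1|\zeta|}d-\frac1d{\rm Re}\big[(L-i\pi(1+p))\zeta\big].
$$

If $|L|>\pi$, maximizing $T$ over the ray gives $\mu(p)=(1+p\pi^2/H_1^2)^{-1}$. Put $\gamma=H_0/H_1>1/\sqrt2$. Then $\mu(1)=1/(2-\gamma^2)\le\gamma\le\lambda$, since $\gamma(2-\gamma^2)-1=(1-\gamma)(\gamma^2+\gamma-1)\ge0$.

If $|L|\le\pi$, the function $\ln H_q$ is concave for $q\ge1$. Hence
$$
T(\zeta_q)=\ln H_1-\big[\ln H_q+(1+p-q)\,\partial_q\ln H_q\big]\le\ln(H_1/H_{1+p}).
$$
On the straight pieces $\zeta=\theta\zeta_q$, the function $T$ equals $\ln\theta-b\theta$ plus a constant, where $b=1+(1+p-q)\,\partial_q\ln H_q$. On the first piece $\theta\le1$ and $b\le1$, and on the last piece $\theta\ge1$ and $b\ge1$. Both maxima are therefore at $\theta=1$. We may take $\mu(p)=H_1/H_{1+p}$, and $\mu(1)=H_1/H_2\le\lambda$.

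It remains to treat the points with $h(z)=d/\pi$. The bound $|z-x|^d/\chi^*(z)\lesssim W(x)$ holds on $\Gamma_x$, and it holds on the near paths by the case $p=0$ above. Since $e^{-p}\le1/(1+p)$, we may take $\mu(p)=1/(1+p)$. This proves Eq. (S17).

In every case,
$$
\mu(p)^{-2}\ge1+(a_1+a_2)p^2\ge1+(\lambda^{-2}-1)p^2=\kappa(p)^2/\lambda^2 .
$$
Thus $\kappa(p)\mu(p)\le\lambda$. The middle part has length $\lesssim1$, so Eqs. (S15)–(S17) give
$$
|A(x,y)|\lesssim\lambda^d\,W(x)/W(y).
$$
Lemma 3 and Eq. (S1) prove Theorem 1(a).

For Theorem 2(b), note that $|L|\le\ln N+O(1)$ gives $\lambda_I\le e^{-c/\ln^2N}$. Apply Theorem 1(a) with $d=\lceil C'\ln^3N\rceil\le J^{1/4}$ and $C'$ large, and use monotonicity in $d$. ∎

## V. Detection of the splitting

Now take any admissible fiber that splits a doublet $j\in I$. Choose a real $x$ between the two split levels, at distance at least $c/N$ from both and from $\tau_j$. Then $\chi(x)>0>\tilde\chi(x)$, so Eq. (S6) gives
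$$
\chi(x)-\tilde\chi(x)\ge c\,\mathcal E,\qquad\mathcal E=\chi^*(x)+\tilde\chi^*(x). \tag{S18}
$$
Below, $L$, $\ell$, $H_p$ and $\lambda$ refer to this $x$. The ratio $\lambda^d/\lambda(\tau_j)^d$ is bounded above and below.

For any statistic $Y$, Hölder's inequality gives
$$
|\mathbb EY-\tilde{\mathbb E}Y|\le(2\delta)^{1-1/k}\big(\mathbb E|Y|^k+\tilde{\mathbb E}|Y|^k\big)^{1/k}. \tag{S19}
$$
We will show that $\delta^{1-1/k}\gtrsim\lambda^d$ for every fixed even $k$. Theorem 1(b) follows by taking $j$ of largest visibility and $k/(k-1)\le1+\epsilon$.

*The case $|L|\ge\pi/\sqrt2$.* Here $\lambda=H_0/H_1\ge1/\sqrt3$. Assume $L>0$; otherwise reflect the real axis. Put $\beta=8\ell d/H_1$ and
$$
Y_j=\frac{n!}{m!}\int\varphi_j(y)D(y)\,dy,\qquad\varphi_j(y)=\frac{(x-y)^{d-1}}{(d-1)!\,\mathcal E}\,\mathbf 1_{[x-\beta,x]}(y).
$$
Cauchy's estimate with radius $\ell d/H_1$ and Eq. (S8) give, for both fibers,
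$$
|\chi^{(l)}(x-\ell\xi)|\le d^C\,l!\,\mathcal E\,e^{d-L\xi}\Big(\frac{H_1}{\ell d}\Big)^l,\qquad0\le\xi\le\frac{8d}{H_1}. \tag{S20}
$$

By Eq. (S4), $\frac{n!}{m!}\mathbb ED=\chi^{(d)}$. So $\mathcal E\,\mathbb EY_j$ is the integral remainder in the Taylor expansion of $\chi(x)$ about $x-\beta$. By Eq. (S20), the Taylor terms of order less than $d$ sum to at most $d^C\mathcal E\,(8e^{1-8/\sqrt3})^d\le\mathcal Ee^{-d}$ in modulus. The same holds for the split fiber, and Eq. (S18) yields
$$
\mathbb EY_j-\tilde{\mathbb E}Y_j\ge c. \tag{S21}
$$

Since $|D(y)|\le|D(y+i\eta)|$, Lemma 1 and Eq. (S10) give, under both laws,
$$
\|Y_j\|_k\lesssim H_1^d\int_0^\infty\frac{\xi^{d-1}e^{-L\xi}}{(d-1)!}\,d\xi=\lambda^{-d}.
$$
Equation (S19) now gives $\delta^{1-1/k}\gtrsim\lambda^d$.

*The case $|L|<\pi/\sqrt2$.* Here $\lambda=H_1/H_2$. Put $h=2\pi d/H_2^2$ and $h'=h+\eta/\ell$. Apply the maximum principle to
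$$
(\chi-\tilde\chi)(x+\ell\zeta)\,e^{-L\zeta-\zeta^2/d^2}
$$
on the rectangle $|{\rm Re}\,\zeta|\le d^2/2$, $|{\rm Im}\,\zeta|\le h'$. Its modulus is at least $c\,\mathcal E$ at $0$. By Eq. (S8), it is at most $d^C\mathcal Ee^{\pi h'-d^2/4}$ on the vertical sides. By conjugation symmetry, there is therefore a point $z_*=x+\ell(\xi+ih')$ on the top side with $|\chi-\tilde\chi|(z_*)\ge c\,\mathcal Ee^{L\xi}$. Equation (S8) then gives
$$
|1/\chi-1/\tilde\chi|(z_*)\gtrsim\mathcal E^{-1}e^{-L\xi-2\pi h}. \tag{S22}
$$

Let $\Theta=\mathbb E[1/D]-\tilde{\mathbb E}[1/D]$. Differentiating Eq. (S5) with $k=1$ gives
$$
\Theta^{(d)}=(-1)^d\,\frac{(n-1)!}{(m-1)!}\left(\frac1\chi-\frac1{\tilde\chi}\right). \tag{S23}
$$
The modulus $|D|$ increases upwards. Hence, for $|\zeta|\le d$ and $|{\rm Im}\,\zeta|\le h$, Lemma 1 and Eqs. (S10) and (S19) give
$$
|\Theta(z_*+\ell\zeta)|\lesssim\delta^{1-1/k}\,\frac{n!}{m!}\,\mathcal E^{-1}(\ell/H_1)^d\,e^{-L\xi-L\,{\rm Re}\,\zeta}.
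$$

We apply the second part of Lemma 2, with $-L$ in place of $L$. The function $\ln H_p-\pi ph/d$ decreases up to $p=L^2/(2\pi^2)$, increases up to $p=2$, and then decreases. Its value at $2$ exceeds its value at $0$ by at least $\ln3-1>0$. The maximum in Lemma 2 is therefore $H_2^de^{-2\pi h}$, which exceeds one. We obtain
$$
|\Theta^{(d)}(z_*)|\lesssim\delta^{1-1/k}\,\frac{n!}{m!}\,\mathcal E^{-1}e^{-L\xi-2\pi h}\,(H_2/H_1)^d .
$$
Comparison with Eqs. (S22) and (S23) gives $\delta^{1-1/k}\gtrsim(H_1/H_2)^d$. This completes the proof of Theorem 1(b). ∎

*Proof of Theorem 2(a).* Denote the constant of the statement by $c_*$. By monotonicity we may take $d=\lfloor c_*\ln^3N\rfloor$ with $c_*>0$. Put $Q=\lceil N^{1/3}\rceil$. The doublets $Q<j\le2Q$ belong to $I$ and have $L=\frac23\ln N+O(1)$.

Let $Y$ and $\varphi$ be the averages of $Y_j$ and $\varphi_j$ over these doublets. By Eq. (S21), the two means of $Y$ differ by at least $c$. It remains to show that both variances tend to zero.

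For $\hat D=\frac{n!}{m!}D$, Eq. (S4) with $k=2$ reads
$$
\mathbb E\hat D(x)\hat D(y)=\frac{m+1}{n+1}\left[\chi^{(d)}(x)\chi^{(d)}(y)+d\,\frac{\chi^{(d)}(x)\chi^{(d-1)}(y)-\chi^{(d-1)}(x)\chi^{(d)}(y)}{y-x}\right].
$$
The prefactor is less than one, and the singular integral operator with kernel $1/(y-x)$ has norm $\pi$ on $L^2(\mathbb R)$. Hence
$$
{\rm Var}\,Y\le2\pi d\,\|\varphi\chi^{(d)}\|_{L^2(\mathbb R)}\,\|\varphi\chi^{(d-1)}\|_{L^2(\mathbb R)} .
$$

Let $\lambda_0$ be the smallest visibility among the $Q$ chosen points. Equation (S20) and the inequality $(L\xi)^{d-1}e^{-L\xi}\le(d-1)!$ give
$$
|\varphi_j\chi^{(d)}|\le d^CN\lambda_0^{-d},\qquad|\varphi_j\chi^{(d-1)}|\le d^C\lambda_0^{-d}.
$$
At most $Cd$ of the supports overlap at any point, and their union has length $O(Q/N)$. Therefore
$$
{\rm Var}\,Y\le d^C\lambda_0^{-2d}/Q .
$$
The same argument applies to the split fiber. At these points $\lambda^{-2}=1+\pi^2/L^2$, so both variances are at most $N^{9\pi^2c_*/4-1/3+o(1)}$. They tend to zero when $c_*<4/(27\pi^2)$, and Chebyshev's inequality gives $\delta\to1$. ∎
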